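# Necessary and sufficient conditions for uniform central limit theorems over all pregaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize the density estimators that satisfy the uniform central limit theorem over every bounded $P$-pregaussian class. For Fourier and kernel estimators, in any dimension, this gives explicit conditions that are both necessary and sufficient. For positive densities of smoothness $s$ on the $d$-dimensional torus, an estimator with this property exists if and only if $s\ge d/2$.

*Keywords and phrases:* smoothed empirical process, pregaussian class, kernel estimator, Fourier series estimator, generic chaining.

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ with law $P$ and density $p$, and an estimator $\widehat p_n$ of $p$. The smoothed empirical process

$$\widehat{\mathbb G}_n(f)=\sqrt n\int f\,(\widehat p_n-p),\qquad f\in\mathcal F,$$

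can converge in $\ell^\infty(\mathcal F)$ to a tight $P$-Brownian bridge $\mathbb G_P$ only if $\mathcal F$ is $P$-pregaussian. For the ordinary empirical process $\mathbb G_n$, further conditions on $\mathcal F$ are needed [8, 17]. We determine when smoothing removes them, that is, when the following holds.

**(U)** $\widehat{\mathbb G}_n$ converges weakly to $\mathbb G_P$ in $\ell^\infty(\mathcal F)$ for every uniformly bounded $P$-pregaussian class $\mathcal F$.

We write (U\*) for the same property without the boundedness restriction.

Radulović and Wegkamp [12, 13] showed that smoothing can give convergence beyond Donsker classes. Giné and Nickl [7] treated kernel estimators on $\mathbb R^d$ for many specific classes, some of them only pregaussian, and Beutner and Zähle [2] considered dependent data and functions of locally bounded variation. The work closest to ours is Radulović and Wegkamp [14]. Their Theorem 1 reduces weak convergence to a bound on a local supremum over $\mathcal F$, which they verify by the Cauchy–Schwarz inequality. This requires $o(\sqrt n)$ Fourier terms, or a bandwidth with $nh_n^2\to\infty$; see also the discussion in [15]. A different approach, due to Mendelson and Zinn [10] and Bartl and Mendelson [1], needs no smoothness. Their estimators, however, are built from $\mathcal F$ and its $L^2(P)$ geometry, whereas in (U) one estimator must serve all classes.

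Theorem 1 below gives a necessary and sufficient condition for (U), valid for any estimator. For linear estimators, Theorem 2 replaces the local supremum of [14, Theorem 1] by a condition that does not involve $\mathcal F$, and Theorem 4 provides a converse. There are three main consequences.

- For nonnegative kernels and an **arbitrary** density on $\mathbb R^d$, (U) holds if and only if the bias is negligible for each single bounded function and
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sqrt n\int p\,e^{-Mnh_n^dp}=0 .$$
- For Fourier estimators of a density bounded away from zero and infinity, the exact limit on the number of terms is $O(n/\log n)$. Corollary 4 of [14] obtains (U) when the Fourier coefficients of $p$ are $O(|k|^{-\alpha})$ with $\alpha>2$. We obtain (U\*) for $\alpha>1$, and show that (U) can fail for $\alpha=1$.
- Among all estimators, the smoothness needed for (U) on the torus is exactly $d/2$. A nonlinear estimator attains the endpoint.

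All our conditions are free of $\mathcal F$. We do not study the trade-off, considered in [7, 14], between the smoothness of $p$ and that of a particular class.

Section 2 contains the general theory. Sections 3 and 4 apply it to Fourier and kernel estimators, and Section 5 treats arbitrary estimators. Each section ends with its proofs.

## 2. General result

Let $p$ be a density with respect to a $\sigma$-finite measure $\nu$ on a countably generated measurable space. Unmarked integrals and the norms $\|\cdot\|_r$ refer to $\nu$. Put $\|f\|_P=(Pf^2)^{1/2}$ and $\|Z\|_{\mathcal F}=\sup_{f\in\mathcal F}|Z(f)|$. A random element $u$ of $L^2(P)$, not necessarily centered, is called *$C$-subgaussian* if

$$\mathbb E\exp\big(\{P(fu)\}^2/C^2\big)\le2\quad\text{whenever }\|f\|_P\le1 .$$

**Theorem 1.** *Let $\widehat p_n$ be any random elements of $L^1(\nu)$, and put $z_n=\sqrt n(\widehat p_n-p)$. Then (U) holds if and only if both of the following hold.*

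*(C1) $\widehat{\mathbb G}_n(f)\to N(0,Pf^2-(Pf)^2)$ in distribution for each bounded measurable $f$.*

*(C2) For each $\varepsilon>0$ there is a $C<\infty$ such that, for all large $n$, some $C$-subgaussian $u_n$, possibly defined on an extended probability space, satisfies*

$$\mathbb E\big[1\wedge\|z_n-u_np\|_1\big]\le\varepsilon .$$

To obtain explicit conditions, call an estimator *linear* if

$$\widehat p_n(y)=\frac1n\sum_{i=1}^nk_n(X_i,y),\qquad \kappa:=\sup_{n,x}\int|k_n(x,y)|\,d\nu(y)<\infty,$$

with $k_n$ jointly measurable. Histograms, kernel estimators and projection estimators with bounded, compactly supported wavelets are examples. Put

$$\bar p_n=\mathbb E\widehat p_n,\qquad q_n(y)=\mathbb E|k_n(X_1,y)|,\qquad b_n=\sqrt n(\bar p_n-p),\qquad z_n^0=z_n-b_n,$$

and $\widehat{\mathbb G}_n^0(f)=\int fz_n^0$. The two quantities that matter are

$$\rho_n(M)=\sqrt n\int\big(|\widehat p_n-\bar p_n|-Mp\big)_+\qquad\text{and}\qquad \Lambda(t)=\int p\,e^{-tp}.$$

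**Theorem 2.** *Let $\widehat p_n$ be linear and satisfy (C1). Assume either that $k_n\ge0$, or that*

*(D1) $\sqrt n\int(q_n-cp)_+\to0$ for some $0<c<\infty$.*

*Then (U) holds provided that*

*(D2) $\lim_{M\to\infty}\limsup_n\mathbb P\{\rho_n(M)>\varepsilon\}=0$ for each $\varepsilon>0$.*

Since $(|x|-a)_+\le x^2/(4a)$, condition (D2) holds as soon as $\sqrt n\int\operatorname{Var}(\widehat p_n)/p$ is bounded. Corollary 2 of [14] requires this quantity to vanish. The larger gain comes from using exponential bounds in place of variances.

**Corollary 3.** *If $|k_n|\le H_n$, then (D2) in Theorem 2 may be replaced by*

$$\lim_{M\to\infty}\limsup_n\sqrt n\,\Lambda(Mn/H_n)=0 .$$

The next theorem shows that a condition of this form is necessary for localized estimators.

**Theorem 4.** *Let $\widehat p_n$ be linear and let $D\ge1$. For each large $n$, let $\mathcal Q_n$ be a countable family of disjoint sets of positive probability. Suppose that each $Q\in\mathcal Q_n$ has an associated set $Q^*$, that no point lies in more than $D$ of the sets $Q^*$, and that*

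$$\int_{Q^*}k_n(x,y)\,d\nu(y)\ge\frac12\quad(x\in Q),\qquad \int_{Q^*}(p+q_n)\le D\,P(Q). \tag{1}$$

*If $z_n^0$ satisfies (C2), then*

$$\lim_{M\to\infty}\limsup_n\sqrt n\sum_{Q\in\mathcal Q_n}P(Q)\,e^{-MnP(Q)}=0 .$$

Discrete laws give a first illustration. The Borisov–Durst condition $\sum_k\sqrt{p_k}<\infty$ makes every bounded pregaussian class Donsker [5, 14]. The exact condition is slightly weaker.

**Corollary 5.** *Let $P$ be a law on $\mathbb N$ with masses $p_1\ge p_2\ge\cdots>0$. Every uniformly bounded $P$-pregaussian class is $P$-Donsker if and only if $p_k=O(k^{-2})$.*

### Proofs

The letter $L$ denotes absolute constants. Let $W$ be the isonormal process on $L^2(P)$, and put

$$w(\mathcal F)=\sup_{\mathcal H\subset\mathcal F\text{ finite}}\mathbb E\|W\|_{\mathcal H},\qquad \mathcal F_\delta=\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_P\le\delta\}.$$

Since $L^1(\nu)$ is separable, suprema of $\int fz$ over a uniformly bounded class may be taken over a fixed countable subclass. We use four standard facts.

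(F1) A class bounded in $L^2(P)$ is pregaussian if and only if it is totally bounded and $w(\mathcal F_\delta)\to0$ as $\delta\to0$. For such a class, weak convergence of $\widehat{\mathbb G}_n$ is equivalent to finite dimensional convergence together with asymptotic equicontinuity: $\lim_{\delta\to0}\limsup_n\mathbb P\{\|\widehat{\mathbb G}_n\|_{\mathcal F_\delta}>\varepsilon\}=0$ for all $\varepsilon>0$. See [5, 19].

(F2) (Majorizing measure theorem [18].) For finite $\mathcal H\ni0$ there are maps $\pi_j:\mathcal H\to\mathcal H$ with $\pi_0=0$, $|\pi_j\mathcal H|\le2^{2^j}$ and $\pi_jf=f$ for large $j$, such that $\sum_{j\ge0}2^{j/2}\|f-\pi_jf\|_P\le Lw(\mathcal H)$ for all $f\in\mathcal H$. Consequently, $\mathbb E\sup_{f\in\mathcal F}|P(fu)|\le LC\,w(\mathcal F)$ for every $C$-subgaussian $u$.

(F3) (Sudakov–Fernique.) $w(T\mathcal F)\le\|T\|\,w(\mathcal F)$ for every bounded operator $T$ on $L^2(P)$.

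(F4) Multinomial counts $N_Q$ are negatively associated [9]. In particular, $\mathbb E\prod\phi_Q(N_Q)\le\prod\mathbb E\phi_Q(N_Q)$ if the $\phi_Q\ge0$ are all nondecreasing or all nonincreasing.

Suppose that $\mathcal H_j$ are finite classes bounded by 1 with $\sum_jw(\mathcal H_j)<\infty$. Then $\mathcal F=\{0\}\cup\bigcup_j\mathcal H_j$ is pregaussian, and each $\mathcal F_\delta$ contains $\mathcal H_j$ for large $j$. By (F1),

$$\text{(U) implies }\ \|\widehat{\mathbb G}_{n_j}\|_{\mathcal H_j}\to0\ \text{ in probability whenever }n_j\to\infty. \tag{2}$$

The first lemma produces such classes by duality. A related minimax link between subgaussian laws and convex sets appears in discrepancy theory [4].

**Lemma 6.** *Let $z$ be a random element of $L^1(\nu)$ and let $0<\varepsilon<1$. Suppose that $\mathbb E[1\wedge\|z-up\|_1]>\varepsilon$ for every $C$-subgaussian $u$. Then there is a finite class $\mathcal H$, bounded by 1, with*

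$$w(\mathcal H)\le\frac6{C\varepsilon},\qquad\mathbb P\Big\{\max_{f\in\mathcal H}\int fz>\frac\varepsilon5\Big\}\ge\frac\varepsilon3 .$$

*Proof.* Let $B$ be the unit ball of $L^2(P)$, which is compact and metrizable in the weak topology. For a probability measure $\mu$ on $B$, define

$$\phi_\mu(v)=\int_B\Big(e^{\{P(fv)\}^2/C^2}-1\Big)\,d\mu(f),\qquad v\in L^2(P).$$

This function is nonnegative, convex, even and continuous, and $\phi_\mu(0)=0$. For $u$ taking finitely many values, put

$$\Phi(u,\mu)=\mathbb E\big[1\wedge\|z-up\|_1+\phi_\mu(u)\big].$$

The joint laws of such pairs $(z,u)$ form a convex set, on which $\Phi$ is affine. In $\mu$, it is affine and weakly continuous on a compact convex set. Moreover, $\max_\mu\Phi(u,\mu)\ge\varepsilon$ for every $u$. Indeed, this is the hypothesis if $u$ is $C$-subgaussian, and otherwise some point mass $\mu$ gives $\mathbb E\phi_\mu(u)>1$. The minimax theorem [6] therefore yields a single $\mu$ with $\Phi(u,\mu)\ge\varepsilon$ for all $u$. Write $\phi=\phi_\mu$ and

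$$\Theta(y)=\inf_{v\in L^2(P)}\{1\wedge\|y-vp\|_1+\phi(v)\}\le1 .$$

Take a dense sequence in $L^2(P)$ starting with 0, and let $u$ be the best of its first $j$ terms for $y=z$. Letting $j\to\infty$ gives $\mathbb E\Theta(z)\ge\varepsilon$. Hence $\mathbb P\{\Theta(z)>\varepsilon/2\}\ge\varepsilon/2$.

Put $\mathcal K=\{\phi\le\varepsilon/4\}$, $s(g)=\sup_{v\in\mathcal K}P(gv)\ge0$ and $\mathcal H_0=\{f:|f|\le1,\ s(f)\le1\}$. If $\Theta(y)>\varepsilon/2$, then $y$ is at $L^1$ distance at least $\varepsilon/4$ from the convex set $\{vp:v\in\mathcal K\}$. By the Hahn–Banach theorem, some $g$ with $|g|\le1$ satisfies $\int gy\ge s(g)+\varepsilon/4$. Then $f=g/\max\{1,s(g)\}$ belongs to $\mathcal H_0$, and $\int fy\ge\varepsilon/4$. Thus a large enough finite $\mathcal H\subset\mathcal H_0$ satisfies the probability bound.

By convexity, $v/\max\{1,4\phi(v)/\varepsilon\}\in\mathcal K$ for every $v$. So $|P(fv)|\le1+4\phi(v)/\varepsilon$ for $f\in\mathcal H_0$. Apply this to $v=C\Gamma/2$, where $\Gamma$ is a standard Gaussian vector in the span of $\mathcal H$ in $L^2(P)$. Since $\mathbb E\phi(v)\le\sqrt2-1$, we get $w(\mathcal H)\le(2/C)(1+2/\varepsilon)\le6/(C\varepsilon)$. □

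*Proof of Theorem 1.* Assume (C1) and (C2), and let $\mathcal F$ be pregaussian and bounded by 1. Linearity in $f$ and (C1) give finite dimensional convergence. Also

$$\|\widehat{\mathbb G}_n\|_{\mathcal F_\delta}\le\sup_{f\in\mathcal F_\delta}|P(fu_n)|+2\|z_n-u_np\|_1 .$$

By (F2), for $\varepsilon<1$ and large $n$, this exceeds $3\sqrt\varepsilon$ with probability at most $LCw(\mathcal F_\delta)/\sqrt\varepsilon+\sqrt\varepsilon$. Now (F1) gives (U).

Conversely, (U) contains (C1). Suppose that (C2) fails for some $\varepsilon<1$. Then there are $n_j\to\infty$ such that Lemma 6 applies to $z_{n_j}$ with $C=2^j$. The resulting classes contradict (2). □

The next lemma rests on splitting each function along a chain into well bounded increments and a remainder that is small in $L^1(P)$. This decomposition is due to Talagrand [17, 18], and the same truncation levels are used in [10]. The point here is that $\rho_n(M)$ controls all the remainders at once.

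**Lemma 7.** *Let $\widehat p_n$ be linear and put $Yf(x)=\int k_n(x,y)f(y)\,d\nu(y)$. Suppose that $\sup|Yf|\le a\sup|f|$ and $\|Yf\|_P\le a\|f\|_P$ for all bounded $f$. Then, for every finite class $\mathcal H$ bounded by $b$,*

$$\mathbb E\big(\|\widehat{\mathbb G}^0_n\|_{\mathcal H}-2b\rho_n(M)\big)_+\le L(a+M)\,w(\mathcal H).$$

*Proof.* Add 0 to $\mathcal H$ and take the maps in (F2). For $f\in\mathcal H$ and $j\ge1$, put $\Delta_j=\pi_jf-\pi_{j-1}f$ and $\sigma_j=\|\Delta_j\|_P$. Define

$$\tau(y)=\inf\{j\ge1:|\Delta_j(y)|>\sqrt n\,2^{-j/2}\sigma_j\}.$$

Then $f=\sum_jg_j+r$, where

$$g_j=\Delta_j1_{\{\tau>j\}},\qquad r=\sum_j(f-\pi_{j-1}f)1_{\{\tau=j\}}.$$

We have $|r|\le2b$ and $P\{\tau=j\}\le2^j/n$. By the Cauchy–Schwarz inequality,

$$\sqrt n\,P|r|\le\sum_j2^{j/2}\|f-\pi_{j-1}f\|_P\le Lw(\mathcal H).$$

Therefore

$$|\widehat{\mathbb G}^0_n(r)|\le M\sqrt n\,P|r|+2b\rho_n(M)\le LMw(\mathcal H)+2b\rho_n(M).$$

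Next, $\widehat{\mathbb G}^0_n(g_j)=\mathbb G_n(Yg_j)$, with $|Yg_j|\le a\sqrt n\,2^{-j/2}\sigma_j$ and $\|Yg_j\|_P\le a\sigma_j$. Bernstein's inequality gives

$$\mathbb P\{|\widehat{\mathbb G}^0_n(g_j)|>3at2^{j/2}\sigma_j\}\le2e^{-t2^j},\qquad t\ge1 .$$

The pair $(g_j,\sigma_j)$ is determined by $\pi_1f,\ldots,\pi_jf$, so it takes at most $2^{2^{j+1}}$ values. For $t\ge3$, a union bound shows that with probability at least $1-4e^{-t}$ we have $\sum_j|\widehat{\mathbb G}^0_n(g_j)|\le Lat\,w(\mathcal H)$ for all $f\in\mathcal H$. Integration in $t$ finishes the proof. □

**Lemma 8.** *Let $\widehat p_n$ be linear and satisfy (C1), and assume $k_n\ge0$ or (D1). Then (D1) holds in either case, and*

$$\lim_{M\to\infty}\limsup_n\int(|b_n|-Mp)_+=0. \tag{3}$$

*Proof.* For bounded $f$, the variables $\widehat{\mathbb G}_n(f)$ are tight and have bounded variances. They are thus bounded in $L^2$, and (C1) forces their means $\int fb_n$ to tend to 0. So $b_n/p\to0$ weakly in $L^1(P)$. By the Dunford–Pettis theorem, this sequence is uniformly integrable, which proves (3) on $\{p>0\}$.

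On $\{p=0\}$, if $k_n\ge0$, then $b_n\ge0$ and its integral tends to 0. Under (D1), use $|b_n|\le\sqrt n(q_n-cp)_+$ on this set. Finally, if $k_n\ge0$, then $\sqrt n(q_n-2p)_+=(b_n-\sqrt n\,p)_+$, so (3) gives (D1). □

We record two consequences of (3), valid for any estimator. First, for $|f|\le2$,

$$\Big|\int fb_n\Big|\le M\|f\|_P+2\int(|b_n|-Mp)_+ .$$

So the bias is asymptotically equicontinuous on bounded classes. Second, $b_n$ is close in $L^1$ to $t_np$ for a nonrandom function $t_n$ with $|t_n|\le M$, and $t_n$ is $2M$-subgaussian. Subgaussian constants are subadditive, so under (3),

$$z_n\text{ satisfies (C2)}\iff z_n^0\text{ satisfies (C2)}. \tag{4}$$

*Proof of Theorem 2.* By Lemma 8, we may assume (D1), and it suffices to prove asymptotic equicontinuity of $\widehat{\mathbb G}_n^0$. Let $E_n=\{q_n\le2cp\}$. Then

$$\mathbb E\int_{E_n^c}|z_n^0|\le2\sqrt n\int_{E_n^c}q_n\le4\sqrt n\int(q_n-cp)_+\to0. \tag{5}$$

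For the kernel $k_n(x,y)1_{E_n}(y)$, the Cauchy–Schwarz inequality gives

$$\|Yf\|_P^2\le\kappa\int_{E_n}f^2q_n\le2c\kappa\|f\|_P^2 .$$

So Lemma 7 applies to this kernel with $a=\max\{\kappa,\sqrt{2c\kappa}\}$, and the restriction to $E_n$ does not increase $\rho_n(M)$. For $\mathcal F$ pregaussian and bounded by 1, we obtain

$$\limsup_n\mathbb P\{\|\widehat{\mathbb G}_n^0\|_{\mathcal F_\delta}>6\varepsilon\}\le\frac{L(a+M)w(\mathcal F_\delta)}\varepsilon+\limsup_n\mathbb P\{\rho_n(M)>\varepsilon\}.$$

Let $\delta\to0$ and then $M\to\infty$. □

*Proof of Corollary 3.* Again (D1) holds. Fix $M>6c$ and $y\in E_n$, and suppress $y$. Put $\eta_i=|k_n(X_i,y)|/H_n\in[0,1]$ and $\xi=(H_n/n)\sum_i\eta_i$. Then $|\widehat p_n-\bar p_n|\le\xi+q_n$. Since $e^\eta\le1+2\eta$ on $[0,1]$, for $t\ge0$ we have

$$\mathbb E(\xi-t)_+\le e^{-nt/H_n}\,\mathbb E\big[\xi e^{\sum_i\eta_i}\big]\le e\,q_n\,e^{-n(t-2q_n)/H_n}.$$

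Take $t=Mp-q_n$, integrate over $E_n$, and use (5):

$$\mathbb E\rho_n(M)\le2ec\sqrt n\,\Lambda\big((M-6c)n/H_n\big)+o(1).\qquad\square$$

*Proof of Theorem 4.* The idea is that overfull cells occur with Poisson probabilities, far more often than a subgaussian vector allows.

Fix $0<\varepsilon<1/2$. By (C2), there are $C$ and $C$-subgaussian $u_n$ such that $\mathbb P\{\|z_n^0-u_np\|_1>\varepsilon\}\le\varepsilon$ for large $n$. Choose $A\ge64(2D+4C^2D)$ so large that $\exp\{r/(16C^2D)\}\ge er$ for all $r\ge A$. Let $N_Q$ be the number of observations in $Q$, and put

$$\lambda_Q=nP(Q),\quad m_Q=\lceil A\lambda_Q\rceil,\quad r_Q=m_Q/\lambda_Q,\quad I_Q=1\{N_Q\ge m_Q\},\quad\pi_Q=\mathbb EI_Q .$$

For each $M>0$, the cells with $m_Q>n^{1/4}$ contribute $o(1)$ to the expression in the theorem, so we discard them. For the other cells, a single binomial term gives

$$\pi_Q\ge r_Q^{-m_Q}e^{-2\lambda_Q}\ge(er_Q)^{-m_Q}. \tag{6}$$

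Let $V=\sum_Qm_QI_Q$ and $v=\mathbb EV$. We claim that $v\le16D\varepsilon\sqrt n$ for large $n$.

Define

$$y_Q(x)=\int_{Q^*}k_n(x,\cdot),\qquad B_Q=\sum_{i:X_i\notin Q}|y_Q(X_i)|,\qquad U_Q=\sqrt n\,P(u_n1_{Q^*}).$$

By (1), $nP|y_Q|\le D\lambda_Q$, and

$$\sqrt n\int_{Q^*}z_n^0=\sum_iy_Q(X_i)-nPy_Q\ge\frac{N_Q}2-B_Q-D\lambda_Q .$$

The left side is at most $m_Q/4+(U_Q-m_Q/4)_++\sqrt n\int_{Q^*}|z_n^0-u_np|$. Summing over the cells with $I_Q=1$ yields

$$\frac V4\le\Xi+D\sqrt n\,\|z_n^0-u_np\|_1,\qquad \Xi=\sum_Q\Big\{I_Q(B_Q+D\lambda_Q)+\Big(U_Q-\frac{m_Q}4\Big)_+\Big\}. \tag{7}$$

Given $X_i=x\notin Q$, the probability that $I_Q=1$ is at most $\pi_Q$. Hence $\mathbb E[I_QB_Q]\le D\lambda_Q\pi_Q$. Also $\mathbb P\{U_Q>t\}\le2\exp\{-t^2/(C^2D\lambda_Q)\}$. Integrating this bound and using (6), we find

$$\mathbb E\Big(U_Q-\frac{m_Q}4\Big)_+\le\frac{4C^2D}{r_Q}\exp\Big(-\frac{m_Qr_Q}{16C^2D}\Big)\le\frac{4C^2D}A\,\pi_Q .$$

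Thus $\mathbb E\Xi\le(2D+4C^2D)v/A\le v/64$, and $\mathbb P\{\Xi>v/16\}\le1/4$.

By (F4), $\operatorname{Var}V\le n^{1/4}v$. If $v>16D\varepsilon\sqrt n$ and $n$ is large, it follows that $\mathbb P\{V<v/2\}\le1/4$. Then, with probability at least $1/2-\varepsilon>0$, inequality (7) gives $v/8\le v/16+D\varepsilon\sqrt n$. This is a contradiction, and the claim follows.

Now let $M=2A\log(2eA)$. We have $m_Q\pi_Q\ge\lambda_Qe^{-M\lambda_Q}$. For $m_Q=1$, this follows from the first bound in (6). For $m_Q\ge2$, it follows from the second, because $m_Q\le2A\lambda_Q$. Therefore

$$\sqrt n\sum_QP(Q)e^{-M\lambda_Q}\le v/\sqrt n\le16D\varepsilon .$$

As $\varepsilon$ is arbitrary and the left side decreases in $M$, the proof is complete. □

*Proof of Corollary 5.* Take counting measure for $\nu$, $k_n(x,y)=1\{x=y\}$, and singletons for $Q=Q^*$. By Corollary 3 and Theorems 1 and 4, (U) is equivalent to $\lim_M\limsup_n\sqrt n\Lambda(Mn)=0$, that is, to $\Lambda(t)=O(t^{-1/2})$.

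If $p_k=O(k^{-2})$, then $\Lambda(t)\le t^{-1/2}+\sum_{k>\sqrt t}p_k=O(t^{-1/2})$. Conversely, assume this bound on $\Lambda$ and put $T_k=\sum_{j\ge k}p_j$. Then $T_k\le e\Lambda(1/p_k)\le c\sqrt{p_k}$ for some $c$, so $1/T_{k+1}-1/T_k\ge p_k/T_k^2\ge c^{-2}$. Hence $kp_{2k}\le T_k=O(1/k)$. □

## 3. Fourier density estimators

In this section $\nu$ is Lebesgue measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $e_k(x)=e^{2\pi i\langle k,x\rangle}$, and let $S_m$ be the orthogonal projection onto the span of $\{e_k:|k|_\infty\le m\}$. For $m=m_n\to\infty$, the Fourier estimator is

$$\widehat p_{n,m}(y)=\frac1n\sum_{i=1}^n\sum_{|k|_\infty\le m}e_k(y-X_i).$$

Here $b_n=\sqrt n(S_mp-p)$ and $\widehat{\mathbb G}_n^0(f)=\mathbb G_n(S_mf)$.

**Theorem 9.** *Assume that $c_0\le p\le1/c_0$ for some $c_0>0$.*

*(a) (U) holds if and only if $m^d=O(n/\log n)$ and the sequence $(b_n)$ is uniformly integrable.*

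*(b) (U\*) holds if and only if $m^d=O(n/\log n)$ and $\sup_n\|b_n\|_2<\infty$.*

**Corollary 10.** *Let $d=1$ and $c_0\le p\le1/c_0$, and suppose that the Fourier coefficients of $p$ are $O(|k|^{-\alpha})$. If $\alpha>1$, then (U\*) holds with $m=\lceil n/\log n\rceil$. For $\alpha=1$, there is a strictly positive such density, Hölder continuous of order $1/2$, for which (U) fails for every choice of $m_n$.*

**Remark.** Compared with [14, Corollary 4], the exponent drops from 2 to its optimal value 1, and the classes need not be bounded. The choice of $m$ does not depend on $\alpha$.

### Proofs

From now on, $\lesssim$ hides constants that do not depend on $n$. Let $F_m$ and $V_m$ be the $d$-fold products of the Fejér and de la Vallée Poussin kernels. Both are even, and $V_m*S_mf=S_mf$. Moreover,

$$\|V_m\|_1\le3^d,\qquad\|V_m\|_\infty\lesssim m^d,\qquad\|\nabla V_m\|_\infty\lesssim m^{d+1}.$$

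Since the estimator integrates to one, we may replace $f$ by $f-Pf$. So pregaussian classes may be taken totally bounded in $L^2$.

*Proof of Theorem 9.* Since $S_mf\to f$ in $L^2(P)$, the finite dimensional laws of $\widehat{\mathbb G}_n^0$ converge to those of $\mathbb G_P$.

*The centered process.* Assume $m^d=O(n/\log n)$. We show that $\widehat{\mathbb G}_n^0$ converges weakly on every pregaussian class. Consider the linear estimator $v_n(y)=n^{-1}\sum_iV_m(y-X_i)$. By Bernstein's inequality, for some $c>0$,

$$\mathbb P\{|v_n(y)-\mathbb Ev_n(y)|>t\}\le2\exp(-ctn/m^d),\qquad t\ge1.$$

Apply this on a grid of mesh $m^{-d-1}$, which has $O(n^{d+1})$ points, and use the gradient bound. For a large constant $M$, the event $\Omega_n=\{\|v_n-\mathbb Ev_n\|_\infty\le Mc_0\}$ then has probability tending to one. On $\Omega_n$, the quantity $\rho_n(M)$ for $v_n$ is zero.

The hypotheses of Lemma 7 hold for $v_n$ with $a=3^d/c_0$, and

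$$\widehat{\mathbb G}_n^0(f)=\sqrt n\int(S_mf)(v_n-\mathbb Ev_n).$$

Each $S_mf$ is bounded. Applying Lemma 7 to finite subsets of $S_m\mathcal F_\delta$, and then (F3), we get

$$\mathbb E\big[\|\widehat{\mathbb G}_n^0\|_{\mathcal F_\delta}1_{\Omega_n}\big]\lesssim w(S_m\mathcal F_\delta)\lesssim w(\mathcal F_\delta).$$

Weak convergence follows from (F1).

*The bias.* Each Fourier coefficient of $b_n$ is eventually zero. By the Dunford–Pettis theorem, $(b_n)$ is therefore uniformly integrable if and only if $b_n\to0$ weakly in $L^1$. In that case (3) holds, which proves sufficiency in (a). For sufficiency in (b), note that $|\int fb_n|\le\|f-S_mf\|_2\|b_n\|_2$, and this tends to 0 uniformly on totally bounded classes.

*Necessity.* Under (U), $\int fb_n\to0$ for every bounded $f$, so $(b_n)$ is uniformly integrable. Under (U\*), the same limit holds for every $f\in L^2$, so $(b_n)$ is bounded in $L^2$.

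It remains to bound $m$ under (U). By Theorem 1 and (4), $z_n^0$ satisfies (C2). So does $F_m*z_n^0$. Indeed, convolution with $F_m$ contracts $L^1$ and $L^2$, and hence $F_m*(u_np)/p$ is $(C/c_0)$-subgaussian whenever $u_n$ is $C$-subgaussian. Now $F_m*z_n^0$ is the centered, normalized linear estimator with kernel $F_m(y-x)$.

Partition $\mathbb T^d$ into cubes $Q$ of side $1/m$, and let $Q^*$ be the concentric cube of side $(2d+1)/m$. The one dimensional Fejér kernel is at most $1/(4mt^2)$ for $|t|\le1/2$. Thus $F_m$ has mass at most $1/2$ outside $[-d/m,d/m]^d$, which gives the first condition in (1). The second holds because $p+q_n\le2/c_0$ and $p\ge c_0$. Theorem 4 now gives $\sqrt n\exp\{-Mn/(c_0m^d)\}\le1$ for some $M$ and all large $n$. Hence $m^d=O(n/\log n)$. □

*Proof of Corollary 10.* For $\alpha>1$, we have $\|b_n\|_2^2\lesssim nm^{1-2\alpha}\to0$, and Theorem 9(b) applies.

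For $\alpha=1$, take the Rudin–Shapiro signs $r_k=\pm1$, which satisfy $\|\sum_{k=1}^Nr_ke_k\|_\infty\le5\sqrt N$ for all $N$ [16]. Put

$$p(x)=1+c\sum_{k\ge1}\frac{r_k}k\cos2\pi kx .$$

Summation by parts gives $\|p-S_mp\|_\infty\lesssim m^{-1/2}$. Hence $p$ is Hölder continuous of order $1/2$ by Bernstein's inverse theorem, and $p$ is strictly positive for small $c>0$. Since $\|p-S_mp\|_2^2\asymp1/m$,

$$\|b_n\|_1\ge\|b_n\|_2^2/\|b_n\|_\infty\gtrsim\sqrt{n/m}.$$

So the two conditions in Theorem 9(a) are incompatible. □

## 4. Kernel density estimators

Let $p$ be any Lebesgue density on $\mathbb R^d$, let $h=h_n\to0$, and put

$$\widehat p_n(y)=\frac1n\sum_{i=1}^nK_h(y-X_i),\qquad K_h(x)=h^{-d}K(x/h).$$

We assume that $K$ is bounded and integrable, that $\int K=1$, and that some convolution power of $|K|$ is bounded away from zero near the origin. The last condition holds for every even $K$, since $|K|*|K|$ is then continuous and positive at 0. By the local limit theorem for bounded densities, it also holds for nonnegative $K$ with mean zero and finite variance. These are the kernels of [14].

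**Theorem 11.** *Assume that $K\ge0$, or that (D1) holds for $q_n=|K_h|*p$. Then (U) holds if and only if*

$$\sqrt n\int f\,(K_h*p-p)\to0\quad\text{for each bounded measurable }f, \tag{8}$$

*and*

$$\lim_{M\to\infty}\limsup_n\sqrt n\int p\,e^{-Mnh^dp}=0. \tag{9}$$

**Remark.** For $K\ge0$, nothing is assumed about the smoothness, boundedness or tails of $p$. For higher order kernels, (D1) holds, for example, when $K$ has compact support and $\log p$ is Lipschitz.

**Remark.** Theorem 10 of [14] takes $d=1$ and assumes $\mathbb P\{|X_1|>t\}=O(t^{-\alpha})$ and $n^{1-1/\alpha}h^2\to\infty$. Under this tail bound,

$$\Lambda(t)\le\inf_{R>0}\big(\mathbb P\{|X_1|>R\}+2R/t\big)\lesssim t^{-\alpha/(1+\alpha)}.$$

So (9) already follows from $\liminf n^{1-1/\alpha}h^2>0$.

**Examples.** Let $d=1$, and let $K\ge0$ have mean zero and finite variance. The table gives the exact range of bandwidths for which (U) holds.

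| Density | Order of $\Lambda(t)$ | Condition (9) | Condition (8) |
|---|---|---|---|
| Uniform on $[0,1]$ | $e^{-t}$ | $h\gtrsim(\log n)/n$ | $nh^2\to0$ |
| Normal | $t^{-1}(\log t)^{-1/2}$ | $h\gtrsim(n\log n)^{-1/2}$ | $nh^4\to0$ |
| Student, $\alpha$ degrees of freedom | $t^{-\alpha/(1+\alpha)}$ | $h\gtrsim n^{-1/2+1/(2\alpha)}$ | $nh^4\to0$ |

For the last column, note that in the uniform case $\|K_h*p-p\|_1=2\int_{[0,1]^c}K_h*p\asymp h$. In the other two cases, $h^{-2}(K_h*p-p)$ converges in $L^1$ to a nonzero multiple of $p''$.

For the uniform law, the whole admissible range lies outside the regime $nh^2\to\infty$. For Student's law, an admissible bandwidth exists if and only if $\alpha>2$.

*Proof of Theorem 11.* For bounded $f$, the functions $x\mapsto\int K(z)f(x+hz)\,dz$ are uniformly bounded and converge to $f$ locally in $L^1$, hence also in $L^2(P)$. Thus $\widehat{\mathbb G}_n^0(f)-\mathbb G_n(f)\to0$ in probability, and (C1) is equivalent to (8). Sufficiency now follows from Corollary 3 with $H_n=h^{-d}\sup|K|$.

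Assume (U). Then (8) holds. By Lemma 8, Theorem 1 and (4), condition (D1) holds and $z_n^0$ satisfies (C2). We verify the hypotheses of Theorem 4.

Choose an integer $R$ with $\int_{|z|_\infty>R}|K|\le1/2$. Partition $\mathbb R^d$ into cubes $Q$ of side $h$, and let $Q^*$ be the concentric cube of side $(2R+1)h$. These cubes have overlap at most $(2R+2)^d$, and the first condition in (1) holds.

By the assumption on $K$, there are $j$ and $\eta>0$ with $|K|^{*j}\ge\eta$ on $[-R-1,R+1]^d$. Iterating the inequality $|K_h|*p\le cp+(q_n-cp)_+$ gives

$$|K_h|^{*j}*(p+q_n)\le c'p+r_n,\qquad r_n\ge0,\quad\|r_n\|_1=o(n^{-1/2}),$$

for a constant $c'$. Consequently,

$$\eta h^{-d}\int_{Q^*}(p+q_n)\le c'p(y)+r_n(y)\quad\text{for almost every }y\in Q. \tag{10}$$

Let $\mathcal Q_n$ consist of the cubes with $P(Q)>\int_Qr_n$, and put $D=\max\{(2R+2)^d,(c'+1)/\eta\}$. Integrating (10) over $Q\in\mathcal Q_n$ gives the second condition in (1).

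The cubes outside $\mathcal Q_n$ have total probability at most $\|r_n\|_1$, and so does the set $\{r_n>p\}$. At almost every other point $y$, inequality (10) gives $P(Q)\le Dh^dp(y)$ for the cube $Q$ containing $y$. Hence

$$\Lambda(DMnh^d)\le2\|r_n\|_1+\sum_{Q\in\mathcal Q_n}P(Q)e^{-MnP(Q)},$$

and Theorem 4 gives (9). □

## 5. Arbitrary density estimators

Let $\mathcal P_s$ be the set of strictly positive densities in the Hölder–Zygmund space $C^s(\mathbb T^d)$, $s>0$. By Jackson's theorem, each of them is within uniform distance $O(m^{-s})$ of a trigonometric polynomial of degree $m$. Theorem 9 therefore gives (U\*) on $\mathcal P_s$ for $s>d/2$. Corollary 10 shows that, for $d=1$, Fourier estimators fail at $s=1/2$. The last theorem settles what can be done with any estimator, that is, any measurable map from the sample to $L^1(\mathbb T^d)$.

**Theorem 12.**

*(a) There is a sequence of estimators that satisfies (U\*) for every $p\in\mathcal P_{d/2}$.*

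*(b) If $s<d/2$, then every sequence of estimators fails (U) for some $p\in\mathcal P_s$.*

**Remark.** For $d=1$, density estimation is asymptotically equivalent to Gaussian white noise when $s>1/2$ [11], but not when $s=1/2$ [3]. Part (a) shows that (U\*) can still be achieved at this endpoint.

The estimator in (a) replaces cell counts, which have Poisson tails, by bounded indicators, and corrects a pilot estimate by one Newton step. Put

$$N=\lfloor(n/2)^{1/d}\rfloor,\qquad J=N^d,\qquad\ell=\lceil n^{1/(2d)}\rceil,$$

and partition $\mathbb T^d$ into $J$ cubes $Q$ of side $1/N$. Let $I_Q$ be the indicator that none of $X_1,\ldots,X_J$ lies in $Q$. Let $\tilde\lambda_Q$ be the average over $Q$ of the pilot estimator $v=J^{-1}\sum_{i=J+1}^{2J}V_\ell(\cdot-X_i)$. Define the step function

$$\theta=\sum_Q\big(\tilde\lambda_Q+1-e^{\tilde\lambda_Q}I_Q\big)1_Q .$$

Let $\Pi$ be the operator that averages over the cubes. For $|k|_\infty<N/2$, put

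$$\gamma_k=\|\Pi e_k\|_2^2=\prod_{i=1}^d\Big(\frac{\sin(\pi k_i/N)}{\pi k_i/N}\Big)^2\ge(2/\pi)^{2d}.$$

Define $T$ on $L^2$ by $Te_k=e_k/\gamma_k$ for these $k$, and $Te_k=0$ otherwise. The estimator is

$$\widehat p_n=\widehat p_{n,\ell}+(I-S_\ell)T\theta .$$

### Proofs

*Proof of Theorem 12(a).* The estimator integrates to one, so we may take $\mathcal F$ totally bounded in $L^2$. With $\zeta_n=\sqrt n(T\theta-p)$,

$$\widehat{\mathbb G}_n(f)=\mathbb G_n(S_\ell f)+\int(f-S_\ell f)\,\zeta_n .$$

The first term converges weakly to $\mathbb G_P$, by the proof of Theorem 9. Approximating $\mathcal F$ by a finite $\delta$-net and using (F3) gives $\limsup_nw((I-S_\ell)\mathcal F)\lesssim w(\mathcal F_\delta)$ for each $\delta$. Hence $w((I-S_\ell)\mathcal F)\to0$. By (F2), it suffices to find events $\Omega_n$, of probability arbitrarily close to one, such that $\zeta_n1_{\Omega_n}/p$ is subgaussian with a constant independent of $n$.

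Let $\lambda_Q=JP(Q)$ be the average of $p$ over $Q$. The pilot has bias $\|V_\ell*p-p\|_\infty\lesssim\ell^{-d/2}$. Expanding the fourth moment of a sum of independent variables gives

$$\mathbb E\|v-p\|_4^4\lesssim\ell^{-2d}+\ell^{2d}/n^2+\ell^{3d}/n^3\lesssim1/n .$$

By Jensen's inequality, $\sum_Q(\tilde\lambda_Q-\lambda_Q)^4\le J\|v-p\|_4^4$. So the event

$$\Omega_n=\Big\{\sum_Q(\tilde\lambda_Q-\lambda_Q)^4\le B\Big\}$$

has probability $1-O(1/B)$, uniformly in $n$. Condition on a pilot sample in $\Omega_n$, and allow constants to depend on $B$. The $\tilde\lambda_Q$ are then uniformly bounded. Writing $\bar\theta$ for the conditional mean of $\theta$, we have

$$\zeta_n=\sqrt n\,T(\theta-\bar\theta)+\sqrt n\,T(\bar\theta-\Pi p)+\sqrt n\,(T\Pi p-p). \tag{11}$$

We treat the terms in reverse order. The spectrum of $\Pi e_k$ lies in $k+N\mathbb Z^d$, so $T\Pi e_k=e_k$ for $|k|_\infty<N/2$. Since $\|T\|\le(\pi/2)^{2d}$, Jackson's theorem gives $\|T\Pi p-p\|_2\lesssim N^{-d/2}$. Thus the third term of (11) is bounded in $L^2$.

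Next, $\mathbb EI_Q=(1-\lambda_Q/J)^J=e^{-\lambda_Q}+O(1/J)$. On $Q$, therefore,

$$\bar\theta-\lambda_Q=1+(\tilde\lambda_Q-\lambda_Q)-e^{\tilde\lambda_Q-\lambda_Q}+O(1/J)=O\big((\tilde\lambda_Q-\lambda_Q)^2+1/J\big).$$

This gives $n\|\bar\theta-\Pi p\|_2^2\lesssim1$, so the second term is bounded in $L^2$ as well.

Finally, $T$ is self-adjoint, so the integral of $f$ against the first term is

$$\sum_Qc_Q(I_Q-\mathbb EI_Q),\qquad c_Q=-\sqrt n\,e^{\tilde\lambda_Q}\int_QTf .$$

Here $\sum_Qc_Q^2\lesssim(n/J)\|Tf\|_2^2\lesssim\|f\|_P^2$. Split the sum according to the sign of $c_Q$. By (F4) and Hoeffding's lemma, each part has moment generating function at most $\exp(t^2\sum_Qc_Q^2/8)$ for all real $t$. This proves the required subgaussian bound. □

*Proof of Theorem 12(b).* We use the classical prior of bumps with random signs, placed at all dyadic scales. Choose $s<t<d/2$ and $2t<\gamma<d$. Let $\psi$ be smooth and supported in $(0,1)^d$, with $|\psi|\le1$, $\int\psi=0$ and $\beta=\int\psi^2>0$. For a dyadic cube $Q$, let $\psi_Q$ be $\psi$ translated and dilated to $Q$, with unchanged height. Take independent symmetric signs $\epsilon_Q$ and put

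$$g_l=\sum_{Q\text{ of side }2^{-l}}\epsilon_Q\psi_Q,\qquad a_l=2^{-lt},\qquad p=1+\sum_{l\ge l_0}a_lg_l,$$

where $l_0$ is chosen so that $\sum_{l\ge l_0}a_l\le1/2$. Since $\|g_l\|_{C^s}\lesssim2^{ls}$, every realization belongs to $\mathcal P_s$.

Put $n_l=\lceil2^{l\gamma}\rceil$. Let $\mathcal H_l$ consist of $g_l/(a_l\sqrt{n_l})$ and all sums $n_l^{-1/2}\sum\pm\psi_Q$ over at most $n_l$ distinct cubes of side $2^{-l}$. These functions are bounded by 1. For every realization,

$$w(\mathcal H_l)\le\frac1{a_l\sqrt{n_l}}+\sqrt{n_l}\,\mathbb E\max_Q|W(\psi_Q)|\lesssim2^{-l(\gamma/2-t)}+\sqrt l\,2^{-l(d-\gamma)/2},$$

which is summable in $l$.

Fix a large $l$ and write $n=n_l$, $a=a_l$, $g=g_l$. Draw the signs, and then draw the sample from $p$. Let $\mathcal A$ be the $\sigma$-field generated by the sample and the signs at all other levels. For cubes at level $l$, the variables

$$\tau_Q=\int\psi_Q\,\{\widehat p_n-(p-ag)\}$$

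are $\mathcal A$-measurable, and

$$\int\psi_Q(\widehat p_n-p)=\tau_Q-a\beta2^{-ld}\epsilon_Q. \tag{12}$$

Given $\mathcal A$, the signs $\epsilon_Q$ are independent, because the likelihood factorizes over the cubes. Each observation in $Q$ changes the log odds of $\epsilon_Q$ by at most $4a$. Hence $|\mathbb E[\epsilon_Q\mid\mathcal A]|\le2aN_Q$, where $N_Q$ is the number of observations in $Q$.

Fix an integer $D>d/(d-\gamma)$. Then

$$\mathbb P\{\max_QN_Q>D\}\le2^{ld}(2n2^{-ld})^D\to0.$$

On the complementary event, we distinguish two $\mathcal A$-measurable cases.

*Case 1: $\sum_{Q:N_Q>0}|\tau_Q|>\beta/(4D)$.* The function $f=n^{-1/2}\sum_{Q:N_Q>0}\operatorname{sign}(\tau_Q)\psi_Q$ belongs to $\mathcal H_l$. By (12), for large $l$,

$$\widehat{\mathbb G}_n(f)\ge\frac\beta{4D}-a\beta n2^{-ld}\ge\frac\beta{8D}.$$

*Case 2: the reverse inequality holds.* Then $\Sigma=\sum_Q\epsilon_Q\tau_Q$ has conditional mean at most $a\beta/2$. Work conditionally on $\mathcal A$. Let $\xi$ be $\Sigma$ minus its mean, and let $\sigma^2$ be its variance. For large $l$, each sign has mean in $[-1/2,1/2]$, and hence kurtosis at most 3. Thus $\mathbb E\xi^4\le3\sigma^4$, and Hölder's inequality gives

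$$\sigma/\sqrt3\le\mathbb E|\xi|=2\mathbb E\xi_-\le2\sigma\,\mathbb P\{\xi\le0\}^{1/2}.$$

So $\xi\le0$ with probability at least $1/12$; this is trivial if $\sigma=0$. On that event, (12) gives $\int g(\widehat p_n-p)=\Sigma-a\beta\le-a\beta/2$, and therefore $|\widehat{\mathbb G}_n(g/(a\sqrt n))|\ge\beta/2$.

Together, the two cases show that under the joint law of signs and sample,

$$\liminf_{l\to\infty}\mathbb P\Big\{\|\widehat{\mathbb G}_{n_l}\|_{\mathcal H_l}\ge\frac\beta{8D}\Big\}\ge\frac1{12}.$$

By the reverse Fatou lemma, there is a fixed realization of the signs for which the corresponding conditional probabilities have a positive upper limit. For this density, (2) shows that (U) fails. □

## References

[1] Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

[2] Beutner, E. and Zähle, H. (2023). Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. *Bernoulli* **29** 205–228.

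[3] Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics* **26** 279–287.

[4] Dadush, D., Garg, S., Lovett, S. and Nikolov, A. (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing* **15**.

[5] Dudley, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

[6] Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39** 42–47.

[7] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probability Theory and Related Fields* **141** 333–387.

[8] Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Annals of Probability* **12** 929–998.

[9] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Annals of Statistics* **11** 286–295.

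[10] Mendelson, S. and Zinn, J. (2006). Modified empirical CLT's under only pre-Gaussian conditions. In *High Dimensional Probability. IMS Lecture Notes* **51** 173–184.

[11] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* **24** 2399–2430.

[12] Radulović, D. and Wegkamp, M. (2000). Weak convergence of smoothed empirical processes: beyond Donsker classes. In *High Dimensional Probability II* 89–105. Birkhäuser.

[13] Radulović, D. and Wegkamp, M. (2003). Necessary and sufficient conditions for weak convergence of smoothed empirical processes. *Statistics and Probability Letters* **61** 321–336.

[14] Radulović, D. and Wegkamp, M. (2009). Uniform central limit theorems for pregaussian classes of functions. In *High Dimensional Probability V. IMS Collections* **5** 84–102.

[15] Rohde, A. and Strauch, C. (2010). Uniform central limit theorems for multidimensional diffusions. arXiv:1010.3604.

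[16] Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* **10** 855–859.

[17] Talagrand, M. (1987). Donsker classes and random geometry. *Annals of Probability* **15** 1327–1338.

[18] Talagrand, M. (2005). *The Generic Chaining.* Springer.

[19] van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
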